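\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\overline{q}}

\title{Almost orthonormal bases via conditioning on the latent labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier, Giancola, Giraud and Verzelen proved that suitably centered subgraph counts are almost orthonormal in hidden subclique, stochastic block and seriation models with a weak signal, whether the latent labels are independent or form a random permutation. We give a short, self-contained proof of their theorem, with explicit constants. We prove a stronger statement: the centered monomials are almost orthonormal before any symmetrization, for every non-negative signal matrix with small entries and small row sums. The proof applies Parseval's identity conditionally on the labels, and it handles permutation sampling with one inclusion--exclusion identity. The low-degree lower bounds for estimation and testing follow, under weaker assumptions than in the original work.
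\end{abstract}

\section{Introduction}

Many estimation and testing problems on large random graphs can be solved by exhaustive search at signal levels where no polynomial-time method is known. A common way to support the existence of such a statistical-computational gap is to show that all low-degree (LD) polynomials of the data fail, see the survey~\cite{Wein}. When the data contain a planted structure, the main obstacle is the second moment of a polynomial, because the monomials are no longer orthogonal. Carpentier, Giancola, Giraud and Verzelen~\cite{CGGV} overcame it by exhibiting an explicit family of polynomials whose Gram matrix is close to the identity. Our purpose is to give a short proof of their theorem.

We use their model. Fix $q\in(0,1/2]$, $\lambda\in[0,1-q]$ and a symmetric matrix $\Theta\in[0,\lambda]^{n\times n}$, and put $\bq=q(1-q)$. Each node $i\in[n]$ has a hidden label $z_i\in[n]$. Given $z$, the observations
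\[
Y^\star_{ij}\sim\mathrm{Bernoulli}\big(q+\Theta_{z_iz_j}\big),\qquad 1\le i<j\le n,
\]
are independent, and we set $Y_{ij}=Y^\star_{ij}-q$. Under \emph{independent sampling}, the labels are independent and uniform. Under \emph{permutation sampling}, $z$ is a uniform permutation of $[n]$. The \emph{six models} combine either scheme with one of the following matrices, where $k\in[n]$.
\begin{itemize}
\item[(HS)] \textbf{Hidden subclique:} $\Theta_{ij}=\lambda\1\{i\le k,\ j\le k\}$.
\item[(SBM)] \textbf{Stochastic block model:} $\Theta_{ij}=\lambda\1\{\lceil i/k\rceil=\lceil j/k\rceil\}$, where $k$ divides $n$.
\item[(TS)] \textbf{Toeplitz seriation:} $\Theta_{ij}=\lambda\1\{|i-j|\le k/2\}$, where $k$ is even.
\end{itemize}

\paragraph{Our contributions.}
\begin{enumerate}
\item We reprove the main result of~\cite{CGGV}, their Theorem~3.4, together with its version for estimation, their Theorem~3.6. Both are stated below as Theorem~\ref{thm:main}. We deduce them from Theorem~\ref{thm:general}, which covers all polynomials of degree at most $D$, invariant or not, and depends on $\Theta$ only through its largest entry and its largest row sum.
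\item The same estimates give the two LD lower bounds of~\cite{CGGV}. The assumptions that $\lambda/q$ and $k/n$ are small are relaxed to the assumptions that $\lambda/\sqrt q$ is small and that $n\ge16D^2$.
\end{enumerate}

\paragraph{A glimpse at the technique.}
The proof in~\cite{CGGV} estimates each entry of the Gram matrix of the invariant polynomials. It sums over the node matchings between two graphs, groups the matchings into ``shadows'' to cancel automorphism factors, and then sums over graphs according to an edit distance. Permutation sampling requires a further induction over set partitions, and three moment conditions are checked model by model. We replace these arguments by three observations.
\begin{enumerate}
\item \emph{Symmetry is not needed.} Each invariant polynomial is a normalized sum of centered monomials $\psi_S$ over an orbit of edge sets $S$. It is therefore enough to show that the $\psi_S$ are almost orthonormal, and this statement involves no automorphism.
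\item \emph{Given the labels, there is an exactly orthogonal basis.} Expanding $f=\sum_Sa_S\psi_S$ in the monomials of the noise $Y-\E[Y|z]$ produces coefficients $b_S(z)$. By Parseval's identity, it remains to show that $b$ is close to $a$ in mean square. This question only involves the labels.
\item \emph{Sampling without replacement costs one alternating sum.} Take $r$ centered functions of disjoint groups of labels. Under independent sampling, their product has mean zero. Under permutation sampling, inclusion--exclusion shows that the mean carries a factor $n^{-r/2}$, which is enough.
\end{enumerate}

\subsection{Related literature}

\paragraph{Almost orthonormal bases.}
The basis studied here is that of~\cite{CGGV}, and the idea of centering each connected component is due to Montanari and Wein~\cite{MW}. The strategy of~\cite{CGGV} has since been applied to block models with many communities~\cite{CGV}, to ranking~\cite{CVrank} and to clustering~\cite{CVmod,CVsmall}. We know of no other proof of Theorem~\ref{thm:main}.

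\paragraph{Expansions in the noise.}
Orthogonal decompositions of graph statistics in terms of node labels and edge noise are classical~\cite{JN}. For LD estimation, an expansion in the noise was introduced by Schramm and Wein~\cite{SW22}, who combine it with Jensen's inequality. Sohn and Wein~\cite{SW25} use an orthonormal family in the noise and the labels and obtain sharp thresholds; their method is extended to testing in~\cite{SGSW}. Our conditional expansion is borrowed from this line of work. Closest in spirit is the recent paper~\cite{CVgauss} on Gaussian mixtures, which projects centered invariant polynomials onto an exactly orthonormal family and shows that the resulting matrix is diagonally dominant. These works aim at one-sided bounds. We keep the coefficients as functions of $z$, which gives a two-sided bound and requires no basis for the labels.

\paragraph{Permutation sampling.}
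The weak dependence of a random permutation can be measured through cumulants, as in~\cite{Feray} and, for LD bounds, in~\cite{EGV}. The factor $n^{-r/2}$, and the union bound over spanning trees of label collisions that produces it, already appear in~\cite[Appendices~B and~C]{CGGV}. In Lemma~\ref{lem:dep}, we reach this union bound directly from an alternating sum, of the kind familiar from Hoeffding decompositions.

\subsection{Organization of the manuscript}
Section~\ref{sec:setting} recalls the two statistical problems. Sections~\ref{sec:basis} and~\ref{sec:LD} state the almost orthonormality results and the LD lower bounds. Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:general}. The appendices, which are not needed for the main theorem, treat the abstract conditions of~\cite{CGGV} and prove the LD lower bounds.

\section{Setting}\label{sec:setting}

We write $\bbP$ and $\E$ for the law of $(z,Y)$ and its expectation. The suprema below range over the polynomials $f(Y)$ of degree at most $D$ with $\E[f^2]>0$.

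\subsection{Estimation}
The target is $x=\1\{\Theta_{z_1z_2}\ne0\}$, and the performance of LD polynomials is measured by
\[
\mathrm{Corr}_{\le D}=\sup_f\frac{\E[xf]}{\sqrt{\E[f^2]}}\ .
\]
The constant polynomial $1$ achieves the value $\E[x]$.

\subsection{Complex testing}
Fix $\epsilon\in(0,1]$ and draw a set $I\subset[n]$ of labels independently of $z$. It is $[k]$ for (HS), a uniformly chosen block for (SBM), and the set of labels within distance $k/2$ of a uniform element of $[n]$ for (TS). In all cases $|I|\le2k$. Under the alternative $\bbP_{H_1}$, each node $i$ with $z_i\in I$ is erased independently with probability $\epsilon$, and $\Theta_{z_iz_j}$ is replaced by $0$ whenever $i$ or $j$ is erased. The criterion is
\[
\mathrm{Adv}_{\le D}=\sup_f\frac{\E_{H_1}[f]}{\sqrt{\E[f^2]}}\ .
\]

\section{Almost orthonormal polynomials}\label{sec:basis}

An \emph{edge set} $S$ is a set of unordered pairs of distinct nodes of $[n]$. We write $V(S)$ for the set of its endpoints and $\cc(S)$ for the collection of its connected components, viewed as non-empty edge sets. For any array indexed by edges, such as $Y$, we put $Y_S=\prod_{e\in S}Y_e$. Empty products are equal to $1$.

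\subsection{Invariant bases for testing and estimation}

Let $\nu=0$ for testing and $\nu=2$ for estimation. A \emph{template} is a simple graph $G=(V,E)$ with $1\le|E|\le D$, with $\nu$ marked nodes $v_1,\dots,v_\nu$, and with no unmarked isolated node. Isomorphisms and automorphisms are required to preserve each mark. A \emph{labeling} is an injection $\pi:V\to[n]$ with $\pi(v_i)=i$ for $i\le\nu$. There are $L_G=(n-\nu)!/(n-|V|)!$ labelings. The polynomials of~\cite{CGGV} are
\begin{equation}\label{eq:Psi}
\Psi_G=\frac{1}{\sqrt{L_G\,|\mathrm{Aut}(G)|\,\bq^{|E|}}}\ \sum_{\pi}\ \prod_{C\in\cc(\pi(E))}\big(Y_C-\E[Y_C]\big)\ .
\end{equation}
Let $\mathcal G$ contain one template from each isomorphism class, together with the symbol $\emptyset$, for which $\Psi_\emptyset=1$.

\begin{theorem}[Theorems 3.4 and 3.6 of~\cite{CGGV}, with explicit constants]\label{thm:main}
Consider any of the six models, and let $D\ge2$ and $\nu\in\{0,2\}$. If
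\begin{equation}\label{eq:hyp}
\frac kn\vee\frac{\lambda k}{\sqrt{nq}}\vee\frac\lambda q\le D^{-20}\ ,
\end{equation}
then every $\alpha\in\mathbb R^{\mathcal G}$ satisfies
\[
(1-4D^{-2})\|\alpha\|_2^2\le\E\Big[\Big(\sum_{G\in\mathcal G}\alpha_G\Psi_G\Big)^2\Big]\le(1+4D^{-2})\|\alpha\|_2^2\ .
\]
\end{theorem}

\subsection{A basis for all polynomials}

For an edge $e=\{i,j\}$, put $X_e=Y_e/\sqrt{\bq}$ and $\theta_e=\E[X_e|z]=\Theta_{z_iz_j}/\sqrt{\bq}$. The centered monomials are
\[
\psi_S=\prod_{C\in\cc(S)}(X_C-m_C)\ ,\qquad\text{where}\quad m_C=\E[X_C]=\E[\theta_C]\ .
\]

\begin{condition}[Weak signal]\label{cond}
The integer $D\ge1$ satisfies $n\ge16D^2$, and $\gamma\ge0$ is such that
\[
\max_{i,j}\Theta_{ij}\le\gamma\sqrt{\bq}\ ,\qquad\max_i\sum_{j=1}^n\Theta_{ij}\le\gamma\sqrt{n\bq}\ ,\qquad\eta:=(8D)^4\gamma\le1\ .
\]
\end{condition}

\begin{theorem}\label{thm:general}
Assume Condition~\ref{cond}. Under either sampling scheme, every real vector $a=(a_S)_{|S|\le D}$ satisfies
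\[
(1-\eta)^3\|a\|_2^2\le\E\Big[\Big(\sum_{|S|\le D}a_S\psi_S\Big)^2\Big]\le\Big(1+\frac\lambda q\Big)^D(1+\eta)^2\|a\|_2^2\ .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:general}]
For a template $G$, let $\mathcal O_G$ be the collection of the edge sets $\pi(E)$. Each of them arises from exactly $|\mathrm{Aut}(G)|$ labelings. Hence $L_G=|\mathcal O_G|\,|\mathrm{Aut}(G)|$, and~\eqref{eq:Psi} becomes
\[
\Psi_G=|\mathcal O_G|^{-1/2}\sum_{S\in\mathcal O_G}\psi_S\ .
\]
The collections $\mathcal O_G$ are disjoint and $\Psi_\emptyset=\psi_\emptyset$. Thus $\sum_G\alpha_G\Psi_G=\sum_Sa_S\psi_S$ with $\|a\|_2=\|\alpha\|_2$.

In the six models, each row of $\Theta$ has at most $2k$ non-zero entries. Since $\bq\ge q/2$, the two bounds on $\Theta$ in Condition~\ref{cond} hold with
\begin{equation}\label{eq:gamma}
\gamma=3\Big(\frac{\lambda}{\sqrt q}\vee\frac{\lambda k}{\sqrt{nq}}\Big)\ .
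\end{equation}
By~\eqref{eq:hyp}, we have $\gamma\le3D^{-20}$, so that $\eta\le3\cdot2^{12}D^{-16}\le D^{-2}$. We also have $n\ge D^{20}\ge16D^2$ and $(1+\lambda/q)^D\le\exp(D^{-19})\le1+D^{-2}$. We conclude with $(1-t)^3\ge1-4t$ and $(1+t)^3\le1+4t$ for $t=D^{-2}\le1/4$.
\end{proof}

\section{Main low-degree lower bounds}\label{sec:LD}

The lower bound in Theorem~\ref{thm:general} does not involve $\lambda/q$, and it is the only half needed to control the LD criteria. This gives the following result, proved in Appendix~\ref{app:LD}.

\begin{theorem}\label{thm:LD}
Consider any of the six models. Let $D\ge2$ and $n\ge16D^2$, and assume that $\frac{\lambda}{\sqrt q}\vee\frac{\lambda k}{\sqrt{nq}}\le D^{-20}$.
\begin{enumerate}
\item (Estimation.) We have $\mathrm{Corr}_{\le D}\le(1+4D^{-2})\,\E[x]$.
\item (Complex testing.) If moreover $\epsilon\frac{\lambda k^2}{n\sqrt q}\le D^{-20}$, then $\mathrm{Adv}^2_{\le D}\le1+8D^{-2}$.
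\end{enumerate}
\end{theorem}

This contains Theorems~4.1 and~4.2 of~\cite{CGGV}, which assume a condition of the form~\eqref{eq:hyp}. For estimation in (HS) and (SBM) with independent labels, the wider range of $\lambda$ was already covered in~\cite{SW22,LG}.

\section{Core of the proof: Theorem~\ref{thm:general}}\label{sec:proof}

We assume Condition~\ref{cond} and set
\[
N=4D\ ,\qquad K=8N^2\gamma\ ,\qquad\text{so that}\quad n\ge N^2\quad\text{and}\quad2N^2K=\eta\le1\ .
\]
We write $z_B=(z_u)_{u\in B}$, and we use $\tP$ and $\tE$ for independent uniform labels. The constants $m_C$ always refer to $\bbP$.

\paragraph{Step 0: Preliminary computations.}
Let $B$ be a set of at most $N$ nodes and let $\cE$ be the event that $z$ is injective on $B$. Under permutation sampling, every function $f$ of $z_B$ satisfies
\begin{equation}\label{eq:compare}
\E[f]=\frac{\tE[f\1_{\cE}]}{\tP(\cE)}\ ,\qquad\text{where}\quad\tP(\cE)\ge1-\frac1n\binom N2\ge\frac12\ .
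\end{equation}
In particular, $\E|f|\le2\,\tE|f|$ under both schemes.

\begin{lemma}\label{lem:tree}
Let $C$ be a connected edge set with at most $N$ nodes, and let $\emptyset\ne A\subset V(C)$. Then
\[
\tE[\theta_C\,|\,z_A]\le\gamma^{|C|}n^{-|V(C)\setminus A|/2}\qquad\text{and}\qquad\tE\big[|\theta_C-m_C|\,\big|\,z_A\big]\le3\gamma^{|C|}n^{-|V(C)\setminus A|/2}\ .
\]
\end{lemma}

\begin{proof}
Order the nodes of $V(C)\setminus A$ so that each one is joined by an edge of $C$ to $A$ or to an earlier node. Retain one such edge per node, and use $\theta_e\le\gamma$ for the other edges. Now integrate the labels in reverse order. By the bound on the row sums, each retained edge contributes at most $\gamma/\sqrt n$. This proves the first inequality. Its case $|A|=1$ gives $0\le m_C\le2\,\tE[\theta_C]\le2\gamma^{|C|}n^{-(|V(C)|-1)/2}$, and the second inequality follows.
\end{proof}

\begin{lemma}\label{lem:count}
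If $U$ is a set of at most $2D$ nodes and $0\le2N^2\kappa\le1$, then
\[
\sum_{R:\ 1\le|R|\le D}\kappa^{|R|}\,n^{-|V(R)\setminus U|}\le2N^2\kappa\ ,
\]
where the sum is over edge sets.
\end{lemma}

\begin{proof}
Describe a set $R$ of $j$ edges by listing their $2j$ endpoints. An entry that belongs to $U$ or has already been listed has at most $N-1$ possible values, and we give it weight $1$. Any other entry has at most $n$ possible values, and we give it weight $1/n$. The product of the weights is $n^{-|V(R)\setminus U|}$, and its sum over all lists is at most $N^{2j}$. Finally, $\sum_{j\ge1}(N^2\kappa)^j\le2N^2\kappa$.
\end{proof}

\paragraph{Step 1: Products of centered functions of the labels.}

\begin{lemma}\label{lem:dep}
Let $B_0,\dots,B_r$ be disjoint sets of nodes, called blocks, with at most $N$ nodes in total. Only $B_0$ may be empty. Let $f_l$ be a function of $z_{B_l}$. For $l\ge1$, assume that $\E[f_l]=0$ and that $\tE[|f_l|\,|\,z_u]\le\beta_l$ for all $u\in B_l$. Then
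\[
\Big|\E\Big[\prod_{l=0}^rf_l\Big]\Big|\le2\,\tE|f_0|\,\prod_{l=1}^r\frac{N^2\beta_l}{\sqrt n}\ .
\]
\end{lemma}

\begin{proof}
The claim is clear under independent sampling, so consider permutation sampling. We may set $f_l=0$ wherever $z$ is not injective on $B_l$. By~\eqref{eq:compare}, we then have $\tE[f_l]=0$ for $l\ge1$.

Write $\Phi=\prod_{l=0}^rf_l$. For $J\subset[r]$, let $\cE_J$ be the event that $z$ is injective on $B_0\cup\bigcup_{l\in J}B_l$. If some $l\in[r]$ is missing from $J$, then $\tE[\Phi\1_{\cE_J}]=0$, because $f_l$ is centered and independent of the other factors. Therefore
\[
\tE\big[\Phi\1_{\cE_{[r]}}\big]=\tE\Big[\Phi\sum_{J\subset[r]}(-1)^{r-|J|}\1_{\cE_J}\Big]\ .
\]
Say that two blocks \emph{collide} if they share a label. Suppose that $\Phi\ne0$ and that a block $B_l$ with $l\ge1$ collides with no other block. Then $\1_{\cE_J}=\1_{\cE_{J\cup\{l\}}}$ for all $J$, so the alternating sum vanishes. Together with~\eqref{eq:compare}, this gives
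\begin{equation}\label{eq:collide}
|\E[\Phi]|\le2^{r+1}\,\tE\big[|\Phi|\,\1\{\text{each of $B_1,\dots,B_r$ collides with another block}\}\big]\ .
\end{equation}

On this event, take a rooted spanning tree of each component of the collision graph on $\{0,\dots,r\}$, with $0$ among the roots. The edges of this forest cover $[r]$, so there are at least $r/2$ of them. For each $l\in[r]$, record either that $l$ is a root, or a node $u_l\in B_l$ and a node $u'_l$ of its parent block with $z_{u_l}=z_{u'_l}$. Since $1+|B_l|(N-|B_l|)\le N^2/2$, there are at most $(N^2/2)^r$ possible records.

Fix a record with $p\ge r/2$ pairs, and integrate the blocks from the leaves to the roots. A non-root block contributes at most $\beta_l/n$, whatever the value of $z_{u'_l}$. A root block contributes $\tE|f_l|$, which is at most $\beta_l$ if $l\ge1$. Hence
\begin{equation}\label{eq:record}
\tE\big[|\Phi|\,\1\{z_{u_l}=z_{u'_l}\text{ for all non-roots }l\}\big]\le n^{-p}\,\tE|f_0|\prod_{l=1}^r\beta_l\ .
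\end{equation}
A union bound over the records in~\eqref{eq:collide} completes the proof.
\end{proof}

Combining Lemmas~\ref{lem:tree} and~\ref{lem:dep}, we gain a factor $n^{-1/2}$ for each node outside a given set $U$.

\begin{proposition}\label{prop:moment}
Let $U$ be a set of nodes, and let $C_1,\dots,C_s$, with $s\ge1$, be non-empty connected edge sets, not necessarily distinct. Assume that the sets $V(C_i)\setminus U$ are pairwise disjoint and that $|U\cup\bigcup_iV(C_i)|\le N$. Let $h_i$ be either $\theta_{C_i}$ or $\theta_{C_i}-m_{C_i}$, and let it be the latter whenever $V(C_i)\cap U=\emptyset$. Then every function $g$ of $z_U$ satisfies
\[
\Big|\E\Big[g\prod_{i=1}^sh_i\Big]\Big|\le\E|g|\,\prod_{i=1}^sK^{|C_i|}\,n^{-|V(C_i)\setminus U|/2}\ .
\]
\end{proposition}

\begin{proof}
Under permutation sampling, set $g=0$ wherever $z$ is not injective on $U$. Then $\tE|g|\le\E|g|$ under both schemes. Let $f_0$ be the product of $g$ and of the $h_i$ for which $V(C_i)$ meets $U$. Under $\tP$, these $h_i$ are independent given $z_U$, so Lemma~\ref{lem:tree} gives
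\[
\tE|f_0|\le\E|g|\prod_{i:\,V(C_i)\cap U\ne\emptyset}3\gamma^{|C_i|}n^{-|V(C_i)\setminus U|/2}\ .
\]
Each remaining $h_i$ is centered and depends on a block $V(C_i)$ that no other factor involves. By Lemma~\ref{lem:tree}, it satisfies the assumption of Lemma~\ref{lem:dep} with $\beta=3\gamma^{|C_i|}n^{-(|V(C_i)|-1)/2}$. Lemma~\ref{lem:dep} thus yields the bound $2\,\E|g|\prod_{i=1}^s3N^2\gamma^{|C_i|}n^{-|V(C_i)\setminus U|/2}$. We conclude with $6N^2\gamma^{|C_i|}\le K^{|C_i|}$.
\end{proof}

\paragraph{Step 2: Parseval's identity given the labels.}
Let $\xi_e=X_e-\theta_e$. For a connected edge set $C$, we have $X_C-m_C=(\theta_C-m_C)+\sum_{\emptyset\ne T\subset C}\xi_T\,\theta_{C\setminus T}$. Multiplying over the components of $S$, we get
\[
\psi_S=\sum_{T\subset S}\xi_T\,w_{T,S\setminus T}\ ,\qquad\text{where}\quad w_{T,R}=\prod_{C\in\cc(R)}\Big(\theta_C-m_C\1\{V(C)\cap V(T)=\emptyset\}\Big)\ .
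\]
Indeed, the components of $S$ that contain no edge of $T$ are exactly the components of $S\setminus T$ that share no node with $T$. Hence $f=\sum_{|S|\le D}a_S\psi_S$ can be written as
\begin{equation}\label{eq:b}
f=\sum_{|T|\le D}b_T\,\xi_T\ ,\qquad b_T=a_T+\sum_Ra_{T\cup R}\,w_{T,R}\ ,
\end{equation}
where $R$ ranges over the non-empty edge sets disjoint from $T$ with $|T\cup R|\le D$.

The coefficients $b_T$ depend only on $z$. Given $z$, the $\xi_e$ are independent and centered, and the variance of $\xi_e$ for $e=\{i,j\}$ is
\[
\sigma_e^2=1+\frac{(1-2q)\Theta_{z_iz_j}}{q(1-q)}-\theta_e^2\ \in\ \Big[1-\gamma^2,\ 1+\frac\lambda q\Big]\ .
\]
Thus $\E[f^2|z]=\sum_Tb_T^2\prod_{e\in T}\sigma_e^2$. Since $(1-\gamma^2)^D\ge1-D\gamma^2\ge1-\eta$, we obtain
\begin{equation}\label{eq:parseval}
(1-\eta)\,\E\|b\|_2^2\le\E[f^2]\le\Big(1+\frac\lambda q\Big)^D\,\E\|b\|_2^2\ .
\end{equation}

\paragraph{Step 3: The vector $b$ is close to $a$.}
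This step is a weighted Schur test. Fix $T$ and two sets $R,R'$ as in~\eqref{eq:b}, and put $S=T\cup R$ and $S'=T\cup R'$. We apply Proposition~\ref{prop:moment} with $g=1$ and $U=V(S)\cap V(S')$ to the list formed by the components of $R$ and those of $R'$. Its assumptions hold: at most $4D$ nodes are involved; a node outside $U$ belongs to at most one listed component; and a component that misses $U$ also misses $V(T)\subset U$, so that its factor is centered. With $d=|V(R)\setminus V(S')|$ and $d'=|V(R')\setminus V(S)|$, we get
\[
\big|a_Sa_{S'}\,\E[w_{T,R}\,w_{T,R'}]\big|\le K^{|R|+|R'|}\,|a_Sa_{S'}|\,n^{-(d+d')/2}\le K^{|R|+|R'|}\ \frac{a_S^2\,n^{-d'}+a_{S'}^2\,n^{-d}}2\ .
\]
Sum this inequality over $(T,R,R')$. By symmetry, the two terms on the right have the same sum. Indexing the first one by $(S,R,R')$, we arrive at
\[
\E\|b-a\|_2^2\le\sum_{|S|\le D}a_S^2\,\Big(\sum_{\emptyset\ne R\subset S}K^{|R|}\Big)\Big(\sum_{1\le|R'|\le D}K^{|R'|}\,n^{-|V(R')\setminus V(S)|}\Big)\le\eta^2\|a\|_2^2\ .
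\]
Here, the sum over $R'$ is at most $\eta$ by Lemma~\ref{lem:count} with $U=V(S)$, and the sum over $R$ consists of some of its terms. By the triangle inequality, $(\E\|b\|_2^2)^{1/2}$ lies between $(1-\eta)\|a\|_2$ and $(1+\eta)\|a\|_2$. Together with~\eqref{eq:parseval}, this proves Theorem~\ref{thm:general}.\qed

\section{Discussion}

\subsection{Flexibility of the argument}
The law of the observations enters the proof only through their conditional independence, their conditional means and the range of the variances $\sigma_e^2$. The bound on the row sums is used only in Lemma~\ref{lem:tree}. Appendix~\ref{app:general} shows that an averaged form of this bound is enough, which recovers the abstract versions of Theorem~\ref{thm:main} given in~\cite{CGGV}.

\subsection{Sharpness}
We have not optimized the exponent $20$. As in~\cite{CGGV}, the LD lower bounds lose a power of $D$, so they do not give the sharp constants of~\cite{SW25,SGSW}. Our results also leave out the regime $\lambda\gg\sqrt q$, which is treated in~\cite{CGV} with a different normalization of the basis.

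\appendix

\section{Almost orthonormality under general conditions}\label{app:general}

\begin{proposition}\label{prop:trees}
Theorem~\ref{thm:general} remains true if the bound on the row sums in Condition~\ref{cond} is replaced by
\begin{equation}\label{eq:trees}
\tE[\theta_F]\le(\gamma/\sqrt n)^{|F|}\qquad\text{for every tree $F$ with at most $2D$ edges.}
\end{equation}
\end{proposition}

\begin{proof}
It suffices to reprove Proposition~\ref{prop:moment} in the case used in Step~3, namely $g=1$ and $\sum_i|C_i|\le2D$. Let $F_i\subset C_i$ be the set of edges retained in the proof of Lemma~\ref{lem:tree}, with $A=V(C_i)\cap U$, or with $A$ a single node if this intersection is empty. Applying~\eqref{eq:trees} to a spanning tree of $C_i$ gives $m_{C_i}\le2\gamma^{|C_i|}n^{-|F_i|/2}$, so that
\[
|h_i|\le H_i:=\gamma^{|C_i|-|F_i|}\big(\theta_{F_i}+2(\gamma/\sqrt n)^{|F_i|}\big)\ .
\]
Form the blocks as in the proof of Proposition~\ref{prop:moment}. The sets $F_i$ are disjoint, and their union is a forest, each tree of which lies within one block. Consider a record with $p$ pairs in the proof of Lemma~\ref{lem:dep}. Its equalities have probability $n^{-p}$ under $\tP$, and conditioning on them amounts to merging the paired nodes. As the pairs create no cycle among the blocks, this leaves a forest with independent uniform labels. Expanding $\prod_iH_i$ and applying~\eqref{eq:trees} tree by tree, we bound the left-hand side of~\eqref{eq:record} by $n^{-p}\prod_i3\gamma^{|C_i|}n^{-|F_i|/2}$. This is the bound previously obtained from Lemma~\ref{lem:tree}, so the rest of the proof is unchanged. Under independent sampling, the expectation vanishes if $r\ge1$, and the case $r=0$ is the same computation with $p=0$.
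\end{proof}

Proposition~\ref{prop:trees} implies Theorems~A.1--A.3 of~\cite{CGGV}. These give the conclusion of Theorem~\ref{thm:main}, with error $O(D^{-c_{\mathtt s}/2})$, for a general matrix $\Theta$. They assume~\eqref{eq:hyp} with a large enough exponent $8c_{\mathtt s}$ in place of $20$, together with moment conditions that include the inequalities
\[
\tE\Big[\prod_{\{i,j\}\in F}\Theta_{z_iz_j}\Big]\le\Big(D^c\,\frac{\lambda k}n\Big)^{|F|}\qquad\text{for every tree $F$ with at most $2D$ edges,}
\]
where $c\ge0$ does not depend on $c_{\mathtt s}$. For a single edge, this is their condition \texttt{C-Moment}. For a larger tree, split $F$ into two disjoint non-empty sets of at most $D$ edges, and apply their condition \texttt{C-Variance} (independent sampling) or \texttt{C-Variance-Permutation} (permutation sampling) to this pair. The event appearing in the latter condition is certain, because $F$ is connected. Thus Proposition~\ref{prop:trees} applies with $\gamma=\sqrt2\,D^{c-8c_{\mathtt s}}$, and $\eta\vee(D\lambda/q)\le D^{-c_{\mathtt s}}$ when $c_{\mathtt s}$ is large. We then pass to the polynomials $\Psi_G$ as in Section~\ref{sec:basis}.

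\section{Proof of Theorem~\ref{thm:LD}}\label{app:LD}

Take $\gamma$ as in~\eqref{eq:gamma}. Then $\gamma\le3D^{-20}$, and Condition~\ref{cond} holds with $\eta=2N^2K\le D^{-2}$. Each $X_e$ takes two values, so every polynomial of degree at most $D$ coincides with a multilinear one. Since $\psi_S$ is equal to $X_S$ plus monomials of lower degree, every such polynomial has the form $\sum_{|S|\le D}a_S\psi_S$. The lower bound of Theorem~\ref{thm:general} and the Cauchy--Schwarz inequality then give
\[
\mathrm{Corr}^2_{\le D}\le\frac{\E[x]^2+\sum_{1\le|S|\le D}\E[x\psi_S]^2}{(1-D^{-2})^3}\ ,\qquad
\mathrm{Adv}^2_{\le D}\le\frac{1+\sum_{1\le|S|\le D}\E_{H_1}[\psi_S]^2}{(1-D^{-2})^3}\ .
\]
For $0\le t\le1/4$, we have $(1+t)/(1-t)^3\le1+8t\le(1+4t)^2$. It is therefore enough to bound the two sums by $D^{-2}\E[x]^2$ and by $D^{-2}$, respectively.

\paragraph{Estimation.}
We have $\E[\psi_S|z]=\prod_{C\in\cc(S)}(\theta_C-m_C)$. For $S\ne\emptyset$, Proposition~\ref{prop:moment} with $U=\{1,2\}$ and $g=x$ gives
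\[
\E[x\psi_S]^2\le\E[x]^2\,K^{2|S|}\,n^{-|V(S)\setminus\{1,2\}|}\ .
\]
By Lemma~\ref{lem:count}, the sum over $S$ is at most $2N^2K^2\,\E[x]^2\le D^{-2}\E[x]^2$.

\paragraph{Complex testing.}
Let $j_C$ be the number of nodes $u\in V(C)$ with $z_u\in I$. Distinct components have disjoint node sets and the erasures are independent, so that
\[
\E_{H_1}[\psi_S\,|\,z,I]=\prod_{C\in\cc(S)}\big((\theta_C-m_C)-\delta_C\big)\ ,\qquad\delta_C=\big(1-(1-\epsilon)^{j_C}\big)\theta_C\in[0,\epsilon j_C\theta_C]\ .
\]
Fix $I$ and put $\tau=\epsilon k/\sqrt n$. By Lemma~\ref{lem:tree}, and since $|V(C)|\le2D$ and $|I|\le2k$,
\[
\tE[\delta_C]\le\epsilon\sum_{u\in V(C)}\tE\big[\1\{z_u\in I\}\,\theta_C\big]\le N\tau\,\gamma^{|C|}n^{-|V(C)|/2}\ .
\]
Expand the product over $\cc(S)$. Apply Lemma~\ref{lem:dep} to each term, with $f_0$ equal to the product of the chosen factors $\delta_C$, and with the constants $\beta_l$ of the centered factors given by Lemma~\ref{lem:tree}. Summing the terms and averaging over $I$, we obtain, for $S\ne\emptyset$,
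\[
|\E_{H_1}[\psi_S]|\le2\prod_{C\in\cc(S)}(3N^2+N\tau)\,\gamma^{|C|}n^{-|V(C)|/2}\le K_1^{|S|}\,n^{-|V(S)|/2}\ ,\qquad K_1=(1\vee\tau)K\ .
\]
The assumptions give $(1\vee\tau)\gamma\le3D^{-20}$, hence $2N^2K_1\le D^{-2}$. By Lemma~\ref{lem:count} with $U=\emptyset$, the sum of the squares is at most $2N^2K_1^2\le D^{-2}$.\qed

\end{document}
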